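# LIPSCHITZ BOUNDS FOR NEAR-OPTIMAL DECISIONS OF PARAMETRIC ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Tinh proved a Lipschitz estimate for the optimal value of a parametric robust linear program. We study how far it extends to decisions. Let $L$ be the least Lipschitz constant of a rule that assigns a robust feasible $\varepsilon$-optimal point to each parameter. The parameters considered have their cost vector, an optimal solution and a Slater point of margin $\sigma$ in the Euclidean unit ball, where $0<\sigma,\varepsilon\le1$. Suppose that there are $n\ge2$ variables and $q\ge2$ constraints with a common fixed uncertainty set $U$. We prove that $\sigma\varepsilon L$ lies between a Gaussian and a martingale cotype constant of $U$, up to universal factors and an added term $\sqrt{\min\{n,\log q\}}$. For every centrally symmetric spectrahedron of order $m$ and dimension less than $n$, these constants can be replaced by $d/\sqrt{\log 2m}$ and $d$, where $d$ is the Banach–Mazur distance from $U$ to an ellipsoid. We find the exact order of $L$ in the worst case over spectrahedra of bounded dimension and order, and for ellipsoidal, box and budget uncertainty. The upper bound extends to uncertainty sets of varying size when the data are bounded and the defining matrix inequalities are strictly feasible.

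**Key words.** Parametric linear program, robust optimization, Lipschitz selection, spectrahedron, cotype.

**AMS subject classifications.** 90C31, 90C17, 90C34, 46B07

## 1. Introduction

The data of a robust optimization model are revised as information arrives, and each revision calls for a new decision. Stability theory describes the response of optimal values and solution sets (see e.g., [6, 7, 8]). A decision maker, however, implements a single point and pays for moving it. We ask how far that point has to move, and how the answer depends on the shape of the uncertainty sets.

We use the parametric robust linear program (PRLP) of Chuong and Tinh [8]. For $j=1,\dots,q$, let $\mathcal A_j:\mathbb R^s\to\mathbb R^n$ and $\mathcal B_j:\mathbb R^s\to\mathbb R$ be affine, and let

$$U_j^\alpha:=\Big\{u\in\mathbb R^s \;\Big|\; A_j^0+\sum_{i=1}^s u^iA_j^i+\alpha I\succeq0\Big\},\qquad \alpha\ge0. \tag{1.1}$$

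The size of the symmetric matrices in (1.1) is the *order* of the spectrahedron. Each $U_j^0$ is assumed nonempty and compact, and then so is each $U_j^\alpha$. A parameter $p:=(c,\mathcal A,\mathcal B,\alpha)$ specifies the problem

$$\inf_{x\in\mathbb R^n}\{c^\top x\mid \mathcal A_j(u)^\top x\le\mathcal B_j(u),\ \forall u\in U_j^\alpha,\ j=1,\dots,q\}, \tag{RP$_p$}$$

with feasible set $C(p)$, optimal value $v(p)$ and solution set $S(p)$. With the Euclidean norm on $\mathbb R^n$, parameters are compared by

$$\|p-\tilde p\|:=\max\Big\{\|c-\tilde c\|,\ |\alpha-\tilde\alpha|,\ \max_{j,\ u\in U_j^\alpha\cup U_j^{\tilde\alpha}}\big\{\|\mathcal A_j(u)-\tilde{\mathcal A}_j(u)\|,\ |\mathcal B_j(u)-\tilde{\mathcal B}_j(u)|\big\}\Big\}.$$

Consider a reference parameter with $\alpha=0$ at which the Slater condition holds and the solution set is nonempty and bounded. By [8, Theorem 4.3 and Corollary 4.4], $v$ satisfies a one-sided Lipschitz estimate nearby, which is two-sided when $\alpha$ is fixed. By [8, Theorem 3.5], $S$ is lower semicontinuous there only if the solution is unique. An extension from values to decisions should therefore be sought for the approximate solution map

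$$S_\varepsilon(p):=\{x\in C(p)\mid c^\top x\le v(p)+\varepsilon\}.$$

Except in Theorem 3.4 and Example 3.5, we fix $\alpha$ and omit it. The sets $U_j$ may then be any nonempty compact convex sets. Throughout, $0<\sigma,\varepsilon\le1$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. Let $Q_\sigma$ consist of the parameters with $\|c\|\le1$ for which some $\hat x\in\mathbb B$ satisfies

$$\mathcal A_j(u)^\top\hat x\le\mathcal B_j(u)-\sigma,\quad\forall u\in U_j,\ j=1,\dots,q,$$

and put $P_\sigma:=\{p\in Q_\sigma\mid S(p)\cap\mathbb B\ne\emptyset\}$. An *$\varepsilon$-rule* is a map $\xi$ with $\xi(p)\in S_\varepsilon(p)$. We denote by $L$ the infimum of the Lipschitz constants of $\varepsilon$-rules on $P_\sigma$.

Write $\lesssim$ and $\asymp$ for inequality and equality up to universal factors, and set

$$\kappa:=\sqrt{\min\{n,\log(q+1)\}}.$$

For $n,q\ge2$ and $U_1=\dots=U_q=U\subset\mathbb R^s$, our main results are as follows.

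(a) For every $U$,
$$\gamma_{n-1}(U)+\kappa\ \lesssim\ \sigma\varepsilon L\ \lesssim\ \mu_n(U)+\kappa,$$
where $\gamma_k$ and $\mu_k$ are cotype 2 constants defined with $k$ Gaussian terms and $k$ martingale steps, respectively (Theorems 3.2 and 4.2).

(b) For every centrally symmetric spectrahedron $U$ of order $m$ and every $n>s$,
$$\frac{d(U)}{\sqrt{\log 2m}}+\kappa\ \lesssim\ \sigma\varepsilon L\ \lesssim\ d(U)+\kappa,$$
where $d(U)$ is the Banach–Mazur distance to an ellipsoid. A version for all $n\ge2$ holds with one more logarithmic factor (Theorem 4.3).

(c) The worst value of $\sigma\varepsilon L$ over spectrahedra with at most $s$ variables and order at most $m$, where $m\ge2$, is of order $\sqrt{\min\{n,\ \min\{s,m\}+\log q\}}$ (Corollary 4.5). Corollary 4.6 gives the exact order for several standard uncertainty sets.

**Relationships to earlier work.** The Lipschitz continuity of the *sets* of $\varepsilon$-solutions is due to Attouch and Wets [2]. It was developed for stochastic programs in [19] and for robust linear programs by Chan and Mar [7]. The classical way to select a point from these sets is the Steiner point. It costs a factor of order $\sqrt n$, which is unavoidable for selectors defined on all convex bodies (see [18]). That lower bound does not apply to (PRLP), where the uncertainty sets restrict the possible perturbations. Indeed, Example 3.3 shows that the Steiner point can be worse than the best rule by a factor of order $\sqrt n$. For linear objectives over a fixed simplex, optimal trade-offs between accuracy and Lipschitz constant were found in [10]. We know of no earlier lower bounds on $L$ in terms of the uncertainty set.

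Our rule is the barycenter of a Gibbs measure. Several of its ingredients are known: regularization of the dual variable [16], regularizers built from martingales [17, 20] or barriers [1], Gibbs measures in convex optimization [12, 13], and concentration through the Prékopa–Leindler inequality [5]. The new point is that a defect of order $1/n$ in the convexity of the regularizer is harmless. Hence only martingales with $n$ steps matter, which is needed for sharp bounds when $n$ is small compared with $s$. The lower bounds adapt Enflo's cube argument [9] and the method of differentiating and averaging a Lipschitz map [15].

Section 2 introduces the invariants and proves four lemmas. Section 3 constructs the rules. Section 4 proves the lower bounds and derives the two-sided estimates. Section 5 states what remains open.

## 2. Preliminary and Auxiliary Results

Let $U$ be a nonempty compact convex set. We denote by $\|\cdot\|_U$ the norm on $\operatorname{span}(U-U)$ with unit ball $(U-U)/2$. For an affine function $y$ with linear part $y'$, put $|y|_U:=\max_U|y|$. The dual norm of $y'$ is half the oscillation of $y$ on $U$, so

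$$\|h\|_U=\max\{y'(h)\mid y\text{ affine},\ |y|_U\le1\}. \tag{2.1}$$

All martingales are defined on finite probability spaces with trivial initial $\sigma$-field. The variables $g_1,g_2,\dots$ are independent standard Gaussians. Define

$$\mu_k(U)^2:=\sup\ \mathbb E\sum_{i=1}^k\|w_i-w_{i-1}\|_U^2,\qquad \gamma_k(U):=\sup\frac{\big(\sum_{i=1}^k\|h_i\|_{U'}^2\big)^{1/2}}{\mathbb E\big\|\sum_{i=1}^kg_ih_i\big\|_{U'}}.$$

The first supremum is over martingales $w_0,\dots,w_k$ in $U$. The second is over affine images $U'$ of $U$ and vectors $h_i\in\operatorname{span}(U'-U')$, not all zero. It is $0$ if $U$ is a point.

A centrally symmetric $U$ will be translated so that $U=-U$. Then $d(U)$ is the least $d\ge1$ such that $\mathcal E\subset U\subset d\mathcal E$ for a centered ellipsoid $\mathcal E$ in $\operatorname{span}U$. We let $D_k(U)$ be the supremum of $d(\pi U)$ over linear maps $\pi$ of rank at most $k$. Since $d(\pi U)\le d(U)$, we have $D_k(U)=d(U)$ for $k\ge\dim U$.

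Besides John's theorem and Pinsker's inequality, we use the following facts.

**(F1)** (Prékopa–Leindler; see [11].) If nonnegative integrable functions on $\mathbb R^n$ satisfy $f(\frac{x+x'}2)^2\ge f_1(x)f_2(x')$ for all $x,x'$, then $(\int f)^2\ge\int f_1\int f_2$.

**(F2)** ([22, Theorems 4.1.1 and 6.1.1].) For symmetric $m\times m$ matrices $T_i$,
$$\mathbb E\Big\|\sum g_iT_i\Big\|_{\rm op}\le\sqrt{2\log 2m}\ \Big\|\sum T_i^2\Big\|_{\rm op}^{1/2}.$$
If $X_i$ are independent centered symmetric $m\times m$ random matrices with $\|X_i\|_{\rm op}\le2$ and $\sum\mathbb EX_i^2\preceq I$, then $\mathbb P(\|\sum X_i\|_{\rm op}\ge t)\le2m\exp(-t^2/(2+4t/3))$. In particular, $\mathbb E\|\sum X_i\|_{\rm op}^2\lesssim(\log 2m)^2$.

**(F3)** (Kwapień [14], with the reduction to $k$ vectors of Tomczak-Jaegermann [21].) Let $U=-U$ have dimension at most $k$. Suppose that $\mathbb E\|\sum g_ih_i\|_U\le a(\sum\|h_i\|_U^2)^{1/2}$ for all finite families, and that $(\sum\|h_i\|_U^2)^{1/2}\le b\,\mathbb E\|\sum g_ih_i\|_U$ for all families of $k$ vectors. If $U\neq\{0\}$, then $d(U)\lesssim ab$. The usual statement has second moments, which are equivalent to first moments by Kahane's inequality.

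**Lemma 2.1.** *Let $U$ be nonempty, compact and convex.*

(i) *If $U'$ is an affine image of $U$, then $\mu_k(U')\le\mu_k(U)$.*

(ii) *$\mu_k(U)^2\le4\min\{k,\dim U\}$. If $U$ is centrally symmetric, then $\mu_k(U)\le d(U)$.*

(iii) *If $U$ is a polytope with $N$ vertices, then $\mu_k(U)^2\le2\log N$.*

(iv) *If $U$ is a spectrahedron of order $m$, then $\mu_k(U)^2\le6m$.*

*Proof.* (i) Lift the terminal value of a martingale in $U'$ to $U$ and take conditional expectations. This lifts the whole martingale. The linear part of the map is a contraction from $\|\cdot\|_U$ to $\|\cdot\|_{U'}$.

(ii) Each increment has norm at most $2$. If $\mathcal E\subset(U-U)/2$ is a centered ellipsoid of the same dimension, orthogonality of the increments gives
$$\mathbb E\sum_i\|w_i-w_{i-1}\|_U^2\le\mathbb E\|w_k-w_0\|_{\mathcal E}^2.$$
For John's ellipsoid the right side is at most $4\dim U$. If $U=-U\subset d\mathcal E$, it is at most $\mathbb E\|w_k\|_{\mathcal E}^2\le d^2$.

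(iii) By (i), we may take the standard simplex, for which $\|\cdot\|_U=\|\cdot\|_1$. Let $\operatorname{Ent}$ be the Shannon entropy. Pinsker's inequality and the martingale property give
$$\tfrac12\mathbb E\|w_i-w_{i-1}\|_1^2\le\mathbb E\,\mathrm{KL}(w_i\,\|\,w_{i-1})=\mathbb E\operatorname{Ent}(w_{i-1})-\mathbb E\operatorname{Ent}(w_i).$$
The right sides sum to at most $\log N$.

(iv) Write $U=\{u\mid M(u)\succeq0\}$ with $M$ affine. Let $W$ be the convex hull of the values that the martingale takes with positive probability. Since $M(w_0)=\mathbb EM(w_i)$, every $M(u)$ with $u\in\operatorname{aff}W$ vanishes on $\ker M(w_0)$. Restrict these matrices to the range of $M(w_0)$ and apply a congruence. We obtain an affine map $X$ with $X(w_0)=I$ such that, on $\operatorname{aff}W$, $u\in U$ if and only if $X(u)\succeq0$. (If the range is zero, then $\operatorname{aff}W\subset U$, so $W$ is a point.)

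Put $f(u):=-\log\det(I+X(u))$. Then $f\le0$ on $W$ and $f(w_0)\ge-m\log2$. For $u\in W$ and $h\in W-W$, let
$$\rho^2:=f''(u)[h,h]=\big\|(I+X(u))^{-1/2}X'(h)(I+X(u))^{-1/2}\big\|_F^2.$$
If $t>0$ and $t\rho\le1$, then $I+X(u)\pm tX'(h)\succeq0$. This means that $(w_0+u\pm th)/2\in U$, so $\|h\|_U\le2/t$. Hence $\rho\ge\|h\|_U/2$. Taylor's formula now gives
$$\mathbb Ef(w_i)-\mathbb Ef(w_{i-1})\ge\tfrac18\mathbb E\|w_i-w_{i-1}\|_U^2.$$
Summing over $i$ yields $\mu_k(U)^2\le8m\log2\le6m$. □

The next lemma concerns the normalized dual multipliers of (RP$_p$); compare [8, Lemma 2.2]. Let $U_0:=\{0\}$, which will correspond to the objective, and define the compact convex set

$$K:=\Big\{(\lambda_j,\lambda_ju_j)_{j=0}^q\;\Big|\;\lambda_j\ge0,\ \sum_{j=0}^q\lambda_j=1,\ u_j\in U_j\Big\}. \tag{2.2}$$

**Lemma 2.2.** *We have $\mu_n(K)^2\le2\max_j\mu_n(U_j)^2+4\kappa^2$.*

*Proof.* By Lemma 2.1(ii), we may assume that $\kappa^2=\log(q+1)$. Let $w_i=(\lambda_{ji},\lambda_{ji}u_{ji})_j$ be a martingale in $K$, where $u_{ji}$ is a fixed point of $U_j$ when $\lambda_{ji}=0$. An affine function with $|y|_K\le1$ has the form $\sum_j\lambda_jy_j(u_j)$ with $y_j$ affine and $|y_j|_{U_j}\le1$. Thus
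$$y(w_i)-y(w_{i-1})=\sum_j(\lambda_{ji}-\lambda_{j,i-1})y_j(u_{j,i-1})+\sum_j\lambda_{ji}\big(y_j(u_{ji})-y_j(u_{j,i-1})\big).$$
By (2.1) and Jensen's inequality,
$$\|w_i-w_{i-1}\|_K^2\le2\Big(\sum_j|\lambda_{ji}-\lambda_{j,i-1}|\Big)^2+2\sum_j\lambda_{ji}\|u_{ji}-u_{j,i-1}\|_{U_j}^2.$$
Sum over $i$ and take expectations. The first term contributes at most $4\log(q+1)$ by Lemma 2.1(iii).

If $\lambda_{j0}=0$, then $\lambda_{ji}=0$ for all $i$. Otherwise, $(u_{ji})_i$ is a martingale under the probability with density $\lambda_{jn}/\lambda_{j0}$, and so
$$\mathbb E\sum_i\lambda_{ji}\|u_{ji}-u_{j,i-1}\|_{U_j}^2\le\lambda_{j0}\,\mu_n(U_j)^2.$$
Summing over $j$ completes the proof. □

**Lemma 2.3.** *Let $K$ be any nonempty compact convex set and $\mu:=\max\{1,\mu_n(K)\}$. There is an upper semicontinuous $\Phi:K\to[0,1]$ such that*

$$\Phi\Big(\frac{w+w'}2\Big)\ge\frac{\Phi(w)+\Phi(w')}2+\frac{\|w-w'\|_K^2}{4\mu^2}-\frac1n,\qquad w,w'\in K. \tag{2.3}$$

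*Proof.* Let $\Phi_k(w)$ be the supremum defining $\mu_k(K)^2$, restricted to martingales starting at $w$. Then $0=\Phi_0\le\dots\le\Phi_n\le\mu^2$. A martingale starting at $(w+w')/2$ may first move to $w$ or $w'$ with equal probabilities, so
$$\Phi_{k+1}\Big(\frac{w+w'}2\Big)\ge\frac{\Phi_k(w)+\Phi_k(w')}2+\frac{\|w-w'\|_K^2}4.$$
Summing over $k=0,\dots,n-1$ shows that $(n\mu^2)^{-1}\sum_{k=0}^{n-1}\Phi_k$ satisfies (2.3). Its upper semicontinuous envelope also does, as is seen by taking sequences along which the envelope is attained at $w$ and $w'$. □

**Lemma 2.4.** *Let $V$ be continuous and convex on $\mathbb B$, and let $\nu$ be the probability on $\mathbb B$ with density proportional to $e^{-V}$.*

(i) *$\int V\,d\nu\le\min V+n$.*

(ii) *Let $\psi$ be a bounded Borel function and $\rho>0$. If*
$$V(x)+V(x')-2V\Big(\frac{x+x'}2\Big)\ge\frac{(\psi(x)-\psi(x'))^2}{\rho^2}-4,\qquad x,x'\in\mathbb B,$$
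*then $\operatorname{Var}_\nu\psi\le7\rho^2$.*

*Proof.* (i) We may assume that $\min V=V(x_0)=0$. For $0<t\le1$, convexity gives
$$\int_{\mathbb B}e^{-V}\ge t^n\int_{\mathbb B}e^{-V(x_0+t(x-x_0))}dx\ge t^n\int_{\mathbb B}e^{-tV}.$$
So the logarithmic derivative of the last expression at $t=1$, namely $n-\int V\,d\nu$, is nonnegative.

(ii) Let $a$ be a median of $\psi$ and $t\ge0$. Apply (F1) to the following functions, extended by zero outside $\mathbb B$:
$$f_1:=1_{\{\psi\ge a+t\}}e^{-V},\qquad f_2:=1_{\{\psi\le a\}}e^{-V},\qquad f:=e^{2-t^2/(2\rho^2)}e^{-V}.$$
We get $\nu(\psi\ge a+t)\le2e^{4-t^2/\rho^2}$. The lower tail is treated in the same way. Therefore
$$\int(\psi-a)^2d\nu\le\rho^2\int_0^\infty\min\{1,4e^{4-r}\}\,dr=(5+\log4)\rho^2\le7\rho^2.\qquad\square$$

## 3. Lipschitz selections of the approximate solution map

We first treat a minimax problem. Let $K$ and $\mu$ be as in Lemma 2.3. Let $Y$ be the space of functions $y:\mathbb B\times K\to\mathbb R$ that are affine in each variable, with the supremum norm $|y|$.

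**Proposition 3.1. (Stable approximate minimax points)** *For every $\delta>0$ there is a map $\Psi:Y\to\mathbb B$ such that, for all $y,\tilde y\in Y$,*

$$\max_{w\in K}y(\Psi(y),w)\le\min_{x\in\mathbb B}\max_{w\in K}y(x,w)+3\delta, \tag{3.1}$$

$$\|\Psi(y)-\Psi(\tilde y)\|\le\frac{25\mu}{\delta}\,|y-\tilde y|. \tag{3.2}$$

*Proof.* With $\Phi$ from Lemma 2.3, define the continuous convex functions
$$H_y(x):=\max_{w\in K}\{y(x,w)+\delta\Phi(w)\},\qquad V_y(x):=\frac n\delta H_y(x)+n\|x\|^2.$$
Let $\nu_y$ be the probability on $\mathbb B$ with density proportional to $e^{-V_y}$, and let $\Psi(y)$ be its barycenter. By Jensen's inequality and Lemma 2.4(i),
$$H_y(\Psi(y))\le\frac\delta n\int V_y\,d\nu_y\le\min_{\mathbb B}H_y+2\delta.$$
Since $0\le\Phi\le1$, this proves (3.1).

For (3.2), we begin with a convexity estimate. Let $x,x'\in\mathbb B$ have midpoint $\bar x$, and let $w,w',\bar w$ be any maximizers defining $H_y(x),H_y(x'),H_y(\bar x)$. Test the maximum at $x$ with $(w+\bar w)/2$ and use (2.3). After rearranging, we get
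$$H_y(x)\ge y(x,\bar w)+\delta\Phi(\bar w)+\frac{\delta\|w-\bar w\|_K^2}{2\mu^2}-\frac{2\delta}n.$$
Add the same inequality for $x'$, and use $\|w-\bar w\|_K^2+\|w'-\bar w\|_K^2\ge\frac12\|w-w'\|_K^2$. This gives

$$V_y(x)+V_y(x')-2V_y(\bar x)\ge\frac n{4\mu^2}\|w-w'\|_K^2+\frac n2\|x-x'\|^2-4. \tag{3.3}$$

Now put $z:=\tilde y-y$, $\Delta:=|z|$ and $y_t:=y+tz$. We may assume $\Delta>0$. For each $x$, the function $t\mapsto H_{y_t}(x)$ is convex and $\Delta$-Lipschitz. Its right derivative $\psi_t(x)$ is a bounded Borel function of $x$.

We claim that $\psi_t(x)=z(x,w)$ for some maximizer $w$ defining $H_{y_t}(x)$. Take $t_k\downarrow t$ and maximizers $w_k$ at $t_k$, converging along a subsequence to some $w$. By upper semicontinuity, $w$ is a maximizer at $t$. The claim follows from
$$z(x,w)\le\frac{H_{y_{t_k}}(x)-H_{y_t}(x)}{t_k-t}\le z(x,w_k).$$

Choose such maximizers $w,w'$ at $x,x'$. By (2.1), applied to $K$ and to $\mathbb B$,
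$$|\psi_t(x)-\psi_t(x')|\le\Delta\big(\|w-w'\|_K+\|x-x'\|\big).$$
By the Cauchy–Schwarz inequality and (3.3), Lemma 2.4(ii) applies to $\psi_t$ with $\rho^2=(4\mu^2+2)\Delta^2/n\le6\mu^2\Delta^2/n$. For a unit vector $e$, it also applies to $e^\top x$ with $\rho^2=2/n$. Differentiating under the integral by dominated convergence, we obtain
$$\Big|\frac{d^+}{dt}e^\top\Psi(y_t)\Big|=\frac n\delta\big|\operatorname{Cov}_{\nu_{y_t}}(e^\top x,\psi_t)\big|\le\frac n\delta\sqrt{\frac{14}n\cdot\frac{42\mu^2\Delta^2}n}\le\frac{25\mu\Delta}\delta.$$
Since $t\mapsto\Psi(y_t)$ is continuous, (3.2) follows. □

For $p\in Q_\sigma$, let $v_{\mathbb B}(p):=\min\{c^\top x\mid x\in C(p)\cap\mathbb B\}$. Note that $v_{\mathbb B}=v$ on $P_\sigma$.

**Theorem 3.2. (Upper bound for fixed uncertainty sets)** *Let $U_1,\dots,U_q$ be nonempty, compact and convex. There is a map $\xi:Q_\sigma\to\mathbb B$ with $\xi(p)\in C(p)$, $c^\top\xi(p)\le v_{\mathbb B}(p)+\varepsilon$ and*
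$$\|\xi(p)-\xi(\tilde p)\|\lesssim\frac{\max_j\mu_n(U_j)+\kappa}{\sigma\varepsilon}\,\|p-\tilde p\|.$$
*In particular, $\sigma\varepsilon L\lesssim\max_j\mu_n(U_j)+\kappa$.*

*Proof.* Let $p,\tilde p\in Q_\sigma$ and $\Delta:=\|p-\tilde p\|$. A point $x^*\in\mathbb B$ attaining $v_{\mathbb B}(p)$ violates the constraints of $\tilde p$ by at most $2\Delta$. Moving it the fraction $2\Delta/(\sigma+2\Delta)$ of the way to the Slater point of $\tilde p$ makes it feasible for $\tilde p$. By symmetry,

$$|v_{\mathbb B}(p)-v_{\mathbb B}(\tilde p)|\le(1+4/\sigma)\Delta. \tag{3.4}$$

Take $K$ from (2.2), and define $y_p\in Y$ by
$$y_p(x,w):=\lambda_0\sigma\big(c^\top x-v_{\mathbb B}(p)-\varepsilon\big)+\sum_{j=1}^q\lambda_j\big(\mathcal A_j(u_j)^\top x-\mathcal B_j(u_j)\big).$$
By (3.4), $|y_p-y_{\tilde p}|\le6\Delta$. Moreover, $\max_wy_p(x,w)\le0$ holds exactly when $x\in C(p)$ and $c^\top x\le v_{\mathbb B}(p)+\varepsilon$.

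Let $\hat x$ be the Slater point of $p$. At $x:=(1-\frac\varepsilon3)x^*+\frac\varepsilon3\hat x$, we have $\max_wy_p(x,w)\le-\sigma\varepsilon/3$. Apply Proposition 3.1 with $\delta:=\sigma\varepsilon/9$, and put $\xi(p):=\Psi(y_p)$. Then $\max_wy_p(\xi(p),w)\le0$ by (3.1), and $\xi$ has Lipschitz constant at most $1350\mu/(\sigma\varepsilon)$ by (3.2). Lemma 2.2 completes the proof. □

The next example shows that the classical selection does not achieve this bound.

**Example 3.3. (The Steiner point is not optimal)** Let $n\ge2$, $c:=0$, and let $U$ be the unit ball of $\mathbb R^{n-1}$. Write $x=(x',x_n)$. For $0\le t\le\frac12$, let $p_t$ have the three constraints
$$u^\top x'-tx_n\le\tfrac12\quad(\forall u\in U),\qquad x_n\le\tfrac12,\qquad -x_n\le\tfrac12.$$
Then $p_t\in P_{1/2}$, $\|p_t-p_0\|=t$ and $S_\varepsilon(p_t)=C(p_t)\subset\mathbb B$.

The Steiner point of this set is the expected maximizer of $g^\top x$ for a standard Gaussian vector $g=(g',g_n)$. Its last coordinate is $\frac12\mathbb E\operatorname{sign}(g_n+t\|g'\|)$, whose derivative at $t=0$ is $\mathbb E\|g'\|/\sqrt{2\pi}\asymp\sqrt n$. In contrast, $\mu_n(U)\le1$, so Theorem 3.2 gives a rule with constant $\lesssim1/\varepsilon$ on all of $P_{1/2}$.

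We now allow the size $\alpha$ in (1.1) to vary.

**Theorem 3.4. (Upper bound for uncertainty sets of varying size)** *Suppose that there are $\alpha_0>0$ and points $\bar u_j$ with $A_j^0+\sum_i\bar u_j^iA_j^i\succeq\alpha_0I$ for all $j$. Put $\bar\mu:=\sup_{j,\,\alpha\ge0}\mu_n(U_j^\alpha)$. Let $P$ consist of all $p=(c,\mathcal A,\mathcal B,\alpha)$ that belong to $P_\sigma$ for the sets $U_j^\alpha$ and satisfy $\|\mathcal A_j\|\le1$ and $|\mathcal B_j|\le1$ on $U_j^\alpha$. Then there is an $\varepsilon$-rule on $P$ with*
$$\|\xi(p)-\xi(\tilde p)\|\lesssim\frac{\bar\mu+\kappa+1/\alpha_0}{\sigma\varepsilon}\,\|p-\tilde p\|.$$

*Proof.* Let $\alpha\le\alpha'$ and $r:=(\alpha_0+\alpha')/(\alpha_0+\alpha)$. By (1.1), $\bar u_j+(u-\bar u_j)/r\in U_j^\alpha$ for every $u\in U_j^{\alpha'}$. Hence every affine function $y$ satisfies

$$\max_{U_j^{\alpha'}}y\le\max_{U_j^\alpha}y+2(r-1)|y|_{U_j^\alpha}. \tag{3.5}$$

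Put $\tau:=\sigma\varepsilon/48$ and, for integers $i\ge0$, define
$$a_i:=\alpha_0(e^{i\tau}-1),\qquad t(\alpha):=\frac{\log(1+\alpha/\alpha_0)}\tau,\qquad\eta_i(\alpha):=\big(1-|t(\alpha)+1-i|\big)_+.$$
The weights $\eta_i(\alpha)$ sum to one. If $\eta_i(\alpha)>0$, then $a_i\ge\alpha$, and (3.5) holds for $\alpha'=a_i$ with $r-1\le e^{2\tau}-1\le3\tau$.

Let $\xi_i$ be the map of Theorem 3.2 for the sets $U_j^{a_i}$, margin $\sigma/2$ and accuracy $\varepsilon/2$. Write $p=(z,\alpha)$ with $z:=(c,\mathcal A,\mathcal B)$, and define
$$\xi(p):=\sum_i\eta_i(\alpha)\,\xi_i(z).$$

Suppose that $\eta_i(\alpha)>0$. By (3.5), replacing $\alpha$ by $a_i$ raises each worst-case constraint value on $\mathbb B$ by at most $12\tau=\sigma\varepsilon/4$. So the Slater margin remains at least $\sigma/2$, and $\xi_i(z)$ is defined. For $x^*\in S(p)\cap\mathbb B$, the point $(1-\frac\varepsilon4)x^*+\frac\varepsilon4\hat x$ is feasible at size $a_i$. Hence $v_{\mathbb B}(z,a_i)\le v(p)+\varepsilon/2$, and $\xi_i(z)\in S_\varepsilon(p)$. By convexity, $\xi(p)\in S_\varepsilon(p)$.

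Finally, let $p=(z,\alpha)$ and $\tilde p=(\tilde z,\tilde\alpha)$ lie in $P$, with $\alpha\le\tilde\alpha$. The margin and the data bounds of $\tilde z$ also hold at size $\alpha$. So $\xi_i(\tilde z)$ is defined whenever $\eta_i(\alpha)>0$. For these $i$, (3.5) shows that the distance between $z$ and $\tilde z$ at size $a_i$ is at most $2\|p-\tilde p\|$. We have
$$\|\xi(p)-\xi(\tilde p)\|\le\sum_i\eta_i(\alpha)\|\xi_i(z)-\xi_i(\tilde z)\|+\sum_i|\eta_i(\alpha)-\eta_i(\tilde\alpha)|.$$
Theorem 3.2 bounds the first sum. The second is at most $2|t(\alpha)-t(\tilde\alpha)|\le2|\alpha-\tilde\alpha|/(\alpha_0\tau)$. □

**Example 3.5. (The role of strict feasibility)** Let $U^\alpha:=[-\alpha,\alpha]$, for which no $\alpha_0>0$ exists. For $a>0$, minimize $x\in\mathbb R$ subject to $-x\le u/(2a)$ for all $u\in U^\alpha$. The parameters with $\alpha=0$ and $\alpha=a$ belong to $P$ for $\sigma=\frac12$. They are at distance $a$, and their optimal values are $0$ and $\frac12$. Since $a$ is arbitrary, no $\varepsilon$-rule with $\varepsilon<\frac12$ is Lipschitz on $P$.

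## 4. Lower bounds and the order of the best Lipschitz constant

Throughout this section, $n,q\ge2$ and $U_1=\dots=U_q=U\subset\mathbb R^s$. Call a seminorm $N$ on $\mathbb R^k$ *representable* if there are affine maps $\mathcal Y_j:\mathbb R^s\to\mathbb R^k$, not necessarily distinct, with
$$N(x)=\max_{1\le j\le q}\ \max_{u\in U}\mathcal Y_j(u)^\top x.$$
For any affine $\mathcal Y$, the seminorm $\max_U|\mathcal Y(u)^\top x|$ is representable by $\pm\mathcal Y$. If $2^k\le q$, the norm $\|x\|_1$ is representable by the constant maps with values in $\{-1,1\}^k$.

**Lemma 4.1.** *Let $N$ be representable on $\mathbb R^k$ with $k<n$, and let $\ell>\sigma\varepsilon L$ and $r>0$. There is a map $F$ from the unit ball of $\mathbb R^k$ to $\mathbb R^k$ such that*

$$N(F(z)-z)\le r,\qquad\|F(z)-F(z')\|\le\frac{4\ell}r\,N(z-z'). \tag{4.1}$$

*Proof.* Let $x'$ denote the first $k$ coordinates of $x$. For $\|z\|\le1$, let $p_z$ be the problem of minimizing $x_n$ subject to

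$$2\sigma\Big(\frac\varepsilon r\,\mathcal Y_j(u)^\top(2x'-z)-x_n\Big)\le0,\quad\forall u\in U,\ j=1,\dots,q. \tag{4.2}$$

These constraints say that $x_n\ge\frac\varepsilon rN(2x'-z)$. Thus $v(p_z)=0$, and $(z/2,0,\dots,0)$ is a solution. Raising its last coordinate to $\frac12$ gives a Slater point in $\mathbb B$ of margin $\sigma$. So $p_z\in P_\sigma$.

Only the right-hand sides depend on $z$, and $\|p_z-p_{z'}\|=\frac{2\sigma\varepsilon}rN(z-z')$. Take an $\varepsilon$-rule $\xi$ with Lipschitz constant at most $\ell/(\sigma\varepsilon)$, and let $F(z)$ be twice the vector of the first $k$ coordinates of $\xi(p_z)$. □

**Theorem 4.2. (Lower bounds for arbitrary rules)**

(i) *If $k<n$ and an affine image $U'$ of $U$ satisfies $[-1,1]^k\subset U'\subset\rho[-1,1]^k$, then $\sigma\varepsilon L\ge\sqrt k/(16\rho)$.*

(ii) *$\sigma\varepsilon L\gtrsim\kappa$.*

(iii) *$\sigma\varepsilon L\ge\gamma_{n-1}(U)/91$.*

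*Proof.* Fix $\ell>\sigma\varepsilon L$.

(i) The seminorm $N(x):=\max_{u\in U'}|u^\top x|$ is representable, and $\|x\|_1\le N(x)\le\rho\|x\|_1$. Take $F$ from Lemma 4.1 with $r:=\sqrt k/2$, and let $\zeta$ be uniform on $\{-1,1\}^k$. The first inequality in (4.1) gives
$$\mathbb E\,\zeta^\top F(\zeta/\sqrt k)\ge\sqrt k-r=\sqrt k/2.$$
Pairing sign vectors that differ only in coordinate $i$, the second gives
$$\mathbb E\,\zeta_iF_i(\zeta/\sqrt k)\le\frac12\cdot\frac{4\ell}r\cdot\frac{2\rho}{\sqrt k}=\frac{8\ell\rho}k.$$
Summing over $i$ yields $\ell\ge\sqrt k/(16\rho)$.

(ii) Repeat this argument with $N:=\|\cdot\|_1$ and $k:=\min\{n-1,\lfloor\log_2q\rfloor\}\ge\kappa^2/2$.

(iii) Let $k:=n-1$. Take an affine image $U'$ of $U$ and vectors $h_1,\dots,h_k$ with $\sum\|h_i\|_{U'}^2=1$. Put $\omega:=\mathbb E\|\sum g_ih_i\|_{U'}$. We must show that $\ell\ge1/(91\omega)$.

We first choose coordinates. By (2.1), there are affine functions $y_i$ with $|y_i|_{U'}\le\|h_i\|_{U'}$ and $y_i'(h_i)=\|h_i\|_{U'}^2$. For $a\in\mathbb R^k$, put $N_0(a):=|\sum a_iy_i|_{U'}$. Then $\sum_iN_0(e_i)^2\le1$ for the standard basis $(e_i)$.

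The matrix $M_{ij}:=y_j'(h_i)$ has trace one. Write $M=OG$ with $O$ orthogonal and $G\succeq0$, so that $\operatorname{tr}G\ge1$. Define the seminorm $N_*(b):=\|\sum_i(Ob)_ih_i\|_{U'}$, and let $g:=(g_1,\dots,g_k)$. By (2.1) and rotation invariance,

$$|b^\top Ga|=|(Ob)^\top Ma|\le N_*(b)N_0(a),\qquad\mathbb EN_*(g)=\omega. \tag{4.3}$$

Set $\Sigma:=G/(2\operatorname{tr}G)+I/(2k)$. This matrix is positive definite, has trace one and commutes with $G$. Moreover,

$$\|G\Sigma^{-1/2}\|_F^2=\operatorname{tr}(G^2\Sigma^{-1})\le2(\operatorname{tr}G)^2. \tag{4.4}$$

Apply Lemma 4.1 to the representable seminorm $N(x):=N_0(2\Sigma^{-1/2}x)$ with $r:=1/(4\omega)$. On the ellipsoid $\mathcal E:=\{a\mid a^\top\Sigma a\le4\}$, define $f(a):=2\Sigma^{-1/2}F(\frac12\Sigma^{1/2}a)$. Then

$$N_0(a-f(a))\le r,\qquad\|\Sigma^{1/2}(f(a)-f(a'))\|\le\frac{8\ell}rN_0(a-a'). \tag{4.5}$$

In particular, $f$ is Lipschitz. Applying (4.5) in each coordinate direction shows that its Jacobian $J$ satisfies $\|\Sigma^{1/2}J\|_F\le8\ell/r$ almost everywhere.

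Suppose that $\ell<r/(16\sqrt2)$. By (4.4) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}\big(G(I-J)\big)\ge\Big(1-\frac{8\sqrt2\,\ell}r\Big)\operatorname{tr}G>\frac12\quad\text{a.e. on }\mathcal E. \tag{4.6}$$

Let $\chi(a):=(1-a^\top\Sigma a/4)_+$, so that $\mathbb E\chi(g)\ge\frac34$. The field $W(a):=\chi(a)G(a-f(a))$, extended by zero outside $\mathcal E$, is Lipschitz and compactly supported. Gaussian integration by parts gives $\mathbb E\operatorname{div}W(g)=\mathbb E\,g^\top W(g)$. Since $\nabla\chi(a)=-\Sigma a/2$ inside $\mathcal E$, this reads
$$\mathbb E\big[\chi(g)\operatorname{tr}(G(I-J(g)))\big]=\mathbb E\Big[1_{\mathcal E}(g)\big(\chi(g)g+\tfrac12\Sigma g\big)^\top G\,(g-f(g))\Big].$$

The left side exceeds $\frac38$ by (4.6). By (4.3) and (4.5), the right side is at most $r(\mathbb EN_*(g)+\frac12\mathbb EN_*(\Sigma g))$. Since $\Sigma^2\preceq I$, the vector $g$ has the law of $\Sigma g$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives $\mathbb EN_*(\Sigma g)\le\omega$. So the right side is at most $\frac32r\omega=\frac38$, a contradiction.

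Hence $\ell\ge1/(64\sqrt2\,\omega)\ge1/(91\omega)$. □

For centrally symmetric spectrahedra, the upper and lower bounds agree up to logarithms of the order.

**Theorem 4.3. (Stability and the distance to an ellipsoid)** *Let $U$ be a centrally symmetric spectrahedron of order $m$, and let $D:=D_{n-1}(U)$. Then*

$$\frac D{\sqrt{\log 2m}}+\kappa\ \lesssim\ \sigma\varepsilon L\ \lesssim\ D\log 2m+\kappa. \tag{4.7}$$

*If $n>\dim U$, then $D=d(U)$, and the factor $\log 2m$ on the right can be omitted.*

*Proof.* If $U$ is a point, Theorems 3.2 and 4.2(ii) suffice. Otherwise, write $U=-U=\{u\mid M(u)\succeq0\}$. Since $M(0)=\frac12(M(u)+M(-u))$, the matrices $M(h)$ with $h\in\operatorname{span}U$ vanish on $\ker M(0)$. As in Lemma 2.1(iv), we obtain a linear map $T$ into symmetric matrices of order at most $m$ with $U=\{h\in\operatorname{span}U\mid I+T(h)\succeq0\}$. By symmetry,

$$\|h\|_U=\|T(h)\|_{\rm op}. \tag{4.8}$$

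[**Proving the lower bound**] By (4.8) and (F2),
$$\mathbb E\Big\|\sum g_ih_i\Big\|_U\le\sqrt{2\log 2m}\,\Big(\sum\|h_i\|_U^2\Big)^{1/2}.$$
The same inequality holds for every linear image $\pi U$, because $\pi$ is a contraction and every vector has a preimage of the same norm. If $\pi$ has rank at most $n-1$, (F3) gives $d(\pi U)\lesssim\sqrt{\log 2m}\,\gamma_{n-1}(U)$. Theorem 4.2(ii) and (iii) now yield the lower bound.

[**Proving the upper bound**] If $n>\dim U$, use Theorem 3.2 and Lemma 2.1(ii). In general, let $k:=n-1$ and take a martingale $w_0,\dots,w_k$ in $U$. Orthogonality of the increments and (4.8) give
$$\sum_i\mathbb E\,T(w_i-w_{i-1})^2=\mathbb E\,T(w_k)^2-T(w_0)^2\preceq I.$$
Let $h_1,\dots,h_k$ be independent, with $h_i$ distributed as $w_i-w_{i-1}$, and let $\zeta_i$ be further independent random signs. By (F2), applied to $X_i:=\zeta_iT(h_i)$,

$$\mathbb E\Big\|\sum\zeta_ih_i\Big\|_U^2\lesssim(\log 2m)^2. \tag{4.9}$$

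Fix the values of the $h_i$. Let $\pi$ be the linear map into $\mathbb R^k$ whose $i$th coordinate is a norming functional of $h_i$. Then $\|\pi h_i\|_{\pi U}=\|h_i\|_U$. Choose an ellipsoid with $\mathcal E\subset\pi U\subset D\mathcal E$. We obtain
$$\sum\|h_i\|_U^2\le\sum\|\pi h_i\|_{\mathcal E}^2=\mathbb E_\zeta\Big\|\sum\zeta_i\pi h_i\Big\|_{\mathcal E}^2\le D^2\,\mathbb E_\zeta\Big\|\sum\zeta_ih_i\Big\|_U^2.$$
Averaging over the $h_i$ and using (4.9) gives $\mu_{n-1}(U)\lesssim D\log 2m$. Since $\mu_n(U)^2\le\mu_{n-1}(U)^2+4$, Theorem 3.2 completes the proof. □

**Example 4.4. (The role of the order $m$)** The set $U:=\{u\in\mathbb R^s\mid\|u\|_1\le1\}$ is a spectrahedron of order $m=2^s$ with $d(U)=\sqrt s$. It has $2s$ vertices, so for $q=2$ Lemma 2.1(iii) and Theorem 3.2 give $\sigma\varepsilon L\lesssim\sqrt{\log 2s}$. Thus $\sqrt{\log 2m}$ on the left of (4.7) cannot be replaced by a smaller power of $\log 2m$.

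The next two results have no logarithmic gap.

**Corollary 4.5. (The worst spectrahedron)** *Let $s\ge1$ and $m\ge2$. The supremum of $\sigma\varepsilon L$ over nonempty compact spectrahedra $U$ with at most $s$ variables and order at most $m$ is*
$$\asymp\sqrt{\min\{n,\ \min\{s,m\}+\log q\}}.$$

*Proof.* The upper bound follows from Theorem 3.2 and Lemma 2.1(ii) and (iv). For the lower bound, take $U:=[-1,1]^k$ with $k:=\min\{n-1,s,\lfloor m/2\rfloor\}$. This is a spectrahedron of order $2k$, and Theorem 4.2(i) and (ii) apply. □

**Corollary 4.6. (Standard uncertainty sets)** *For each set $U$ below, $\sigma\varepsilon L\asymp\sqrt{\min\{n,\ R+\log q\}}$.*

| Uncertainty set $U$ | $R$ |
|---|---|
| Ellipsoid | $1$ |
| Box $[-1,1]^s$ | $s$ |
| Box intersected with the Euclidean ball of radius $\Omega\in[1,\sqrt s]$ | $\Omega^2$ |
| Budget set: box intersected with the $\ell_1$-ball of radius $\Gamma\in\{1,\dots,s\}$ | $\Gamma+\log s$ |
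| Simplex with $k\ge2$ vertices | $\log k$ |
| Correlation matrices of size $k\ge2$ | $k$ |
| Unit ball of $\ell_r^s$, $2\le r<\infty$ | $\min\{n,s\}^{1-2/r}$ |

*Proof.* By Theorem 3.2, Theorem 4.2(ii) and $\mu_n(U)^2\le4n$, it suffices to show that $\mu_n(U)^2\lesssim R$ and $\sigma\varepsilon L\gtrsim\sqrt{\min\{n,R\}}$. By Theorem 4.2(i), the latter holds whenever $U$ maps affinely onto a cube of dimension $\gtrsim R$.

In the first three cases, $\mu_n(U)^2\le d(U)^2\le R$. The ellipsoid needs no further lower bound. The other two sets project onto cubes of dimensions $s$ and $\lfloor\Omega^2\rfloor$.

For the budget set, $\|h\|_U^2\le\|h\|^2+\|h\|_1^2/\Gamma^2$, and $\|u\|^2\le\Gamma$ on $U$. Orthogonality of increments, together with Lemma 2.1(iii) for the $\ell_1$-ball, gives $\mu_n(U)^2\le\Gamma+2\log 2s$. The set projects onto $[-1,1]^\Gamma$. Next let $k:=\lfloor\log_2(s/\Gamma)\rfloor$, and choose disjoint blocks $I_\zeta$ of $\Gamma$ coordinates, indexed by $\zeta\in\{-1,1\}^k$. The map
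$$u\mapsto\Gamma^{-1}\sum_\zeta\Big(\sum_{i\in I_\zeta}u^i\Big)\zeta$$
sends $U$ onto $[-1,1]^k$. Finally, $\max\{\Gamma,k\}\gtrsim\Gamma+\log s$.

For the simplex, use Lemma 2.1(iii) and map the vertices onto those of a cube of dimension $\lfloor\log_2k\rfloor$. For correlation matrices, use Lemma 2.1(iv). The off-diagonal entries of the first row fill $[-1,1]^{k-1}$.

For the $\ell_r$-ball, $\mu_n(U)\le d(U)\le s^{1/2-1/r}$. Scalar martingales satisfy $\sum_i\mathbb E|w_i-w_{i-1}|^r\le2^r\mathbb E|w_n|^r$, by Riesz–Thorin interpolation between $r=2$ and $r=\infty$. Summing over coordinates and using Hölder's inequality gives $\mu_n(U)^2\le4n^{1-2/r}$. For the lower bound, project onto $k:=\min\{n-1,s\}$ coordinates and dilate by $k^{1/r}$. Then apply Theorem 4.2(i) with $\rho=k^{1/r}$. □

*Remark 4.7.* The budget set of [4] with $\Gamma=\Omega\sqrt s$ and the ball–box set of radius $\Omega$ carry the same standard bound $e^{-\Omega^2/2}$ on the probability of violating a constraint [3, Section 2.3]. For fixed $\Omega$ and $q$, and $n\ge s$, their best Lipschitz constants differ by a factor of order $s^{1/4}$.

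More generally, let $U$ be a full-dimensional centrally symmetric polytope with $m$ facets, and let $n>s$. Place $U$ between the Euclidean balls of radii $1$ and $d(U)$. Then $\sqrt s/d(U)\lesssim\mathbb E\|g\|_U\le\sqrt{2\log m}$, so Theorem 4.3 gives $\sigma\varepsilon L\gtrsim\sqrt s/\log 2m$. Up to this logarithm, every such polytope is as unstable as a box.

*Remark 4.8.* The lower bounds already occur under the local hypotheses of [8, Theorem 4.3], at the cost of one more constraint. Append to (4.2) the fixed robust constraint $u^\top x\le2$ for all $u\in\mathbb B$. The proof of Lemma 4.1 is unchanged.

The values of $r$ used in Theorem 4.2 do not depend on $\varepsilon$. So, as $\varepsilon\to0$, the parameters $p_z$ converge uniformly to the problem of minimizing $x_n$ subject to $x_n\ge0$ and $\|x\|\le2$. This problem satisfies the Slater condition and has a nonempty bounded solution set. The lower bounds of Theorem 4.2 thus hold, up to universal factors, for rules on any fixed neighborhood of it once $\varepsilon$ is small enough.

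## 5. Conclusions

On $P_\sigma$, the Lipschitz constant of the optimal value is at most $1+4/\sigma$ for all uncertainty sets, by (3.4). No such uniform estimate holds for near-optimal decisions. For $n,q\ge2$ and a common uncertainty set, we have determined the best constant up to universal factors for the worst spectrahedron and for several standard sets. For every centrally symmetric spectrahedron, we have determined it up to logarithms of the order.

Two questions remain. For a general uncertainty set, including a nonsymmetric spectrahedron, we have not shown that either bound in (a) is attained, and an invariant that gives the exact order is still to be found. Also, the function $\Phi$ is defined by a supremum over martingales, so we make no claim that the rule of Theorem 3.2 can be computed efficiently for every set.

## REFERENCES

[1] J. ABERNETHY, E. HAZAN, A. RAKHLIN, *Competing in the dark: an efficient algorithm for bandit linear optimization*, Proceedings of COLT, 2008.

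[2] H. ATTOUCH, R. J.-B. WETS, *Quantitative stability of variational systems. III. ε-approximate solutions*, Math. Programming 61 (1993), 197–214.

[3] A. BEN-TAL, L. EL GHAOUI, A. NEMIROVSKI, *Robust Optimization*, Princeton University Press, 2009.

[4] D. BERTSIMAS, M. SIM, *The price of robustness*, Oper. Res. 52 (2004), 35–53.

[5] S. G. BOBKOV, M. LEDOUX, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. 10 (2000), 1028–1052.

[6] M. J. CÁNOVAS, J. PARRA, *Stability and sensitivity of uncertain linear programs*, Set-Valued Var. Anal. 30 (2022), 1403–1421.

[7] T. C. Y. CHAN, P. A. MAR, *Stability and continuity in robust optimization*, SIAM J. Optim. 27 (2017), 817–841.

[8] T. D. CHUONG, C. T. TINH, *Stability properties for parametric linear programs under data ambiguities*, manuscript.

[9] P. ENFLO, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat. 8 (1969), 103–105.

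[10] A. EPASTO, M. MAHDIAN, V. MIRROKNI, M. ZAMPETAKIS, *Optimal approximation–smoothness tradeoffs for soft-max functions*, arXiv:2010.11450.

[11] R. J. GARDNER, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc. 39 (2002), 355–405.

[12] S. GOPI, Y. T. LEE, D. LIU, *Private convex optimization via exponential mechanism*, Proceedings of COLT, 2022.

[13] A. T. KALAI, S. VEMPALA, *Simulated annealing for convex optimization*, Math. Oper. Res. 31 (2006), 253–266.

[14] S. KWAPIEŃ, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. 44 (1972), 583–595.

[15] J. LINDENSTRAUSS, *On nonlinear projections in Banach spaces*, Michigan Math. J. 11 (1964), 263–287.

[16] YU. NESTEROV, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005), 127–152.

[17] G. PISIER, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975), 326–350.

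[18] K. PRZESŁAWSKI, D. YOST, *Continuity properties of selectors and Michael's theorem*, Michigan Math. J. 36 (1989), 113–134.

[19] W. RÖMISCH, R. J.-B. WETS, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim. 18 (2007), 961–979.

[20] N. SREBRO, K. SRIDHARAN, A. TEWARI, *On the universality of online mirror descent*, Advances in Neural Information Processing Systems 24, 2011.

[21] N. TOMCZAK-JAEGERMANN, *Computing 2-summing norm with few vectors*, Ark. Mat. 17 (1979), 273–277.

[22] J. A. TROPP, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015), 1–230.
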